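# Resharpening Attention Takes log log n Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax attention disperses on long inputs. Two remedies have been proposed: scaling the attention logits by $\log n$, and normalizing the attention output. We determine how far they reach on Maximum Retrieval, the standard benchmark for dispersion. If the range of the priorities is known, one fixed two-layer post-norm transformer solves the task at every length. If the priorities are uniform on an interval of unknown length, then $(1+o(1))\log_2\log n$ layers are necessary and sufficient. More generally, at depth $L$ the required logit scale is $n^{\Theta(2^{-L})}$. The construction has constant width and bounded weights, and removing normalization from such models costs exponentially more depth. The lower bound is unconditional and shows that shallower models perform at chance on random inputs. At fixed key dimension, it covers causal and unmasked attention, all placements of normalization, and arbitrary feedforward maps with moderate Lipschitz constants. Its proof is a round elimination argument driven by the entropy growth of sums.

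## 1. Introduction

A language model that reads a long input often has to choose one item from it, such as the most relevant passage or the best candidate move. Softmax attention is ill suited to this. If its logits are bounded, then each of $n$ items receives weight $O(1/n)$. Veličković et al. (2025) call this attention dispersion, and exhibit it on Maximum Retrieval: report the class of the item with the highest priority.

Zsámboki et al. (2025) propose to undo dispersion by normalizing the output of the attention block. They motivate this with a theorem on single-layer models without normalization, and support it with experiments that include Maximum Retrieval. The measured gains are partial. In a related experiment of Li et al. (2025), the accuracy of a normalized model falls from 99.6% at length $2^4$ to 22.6% at length $2^{14}$. It remained open whether post-norm can resharpen attention at all lengths, and at what cost.

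We answer this question for Maximum Retrieval. In Subsection 4.1, we show that the single-layer architecture of these experiments must decay to chance, while a fixed two-layer post-norm model succeeds at every length. That model uses its knowledge of where the range of priorities ends.

Our main result, Theorem 4.3, concerns an unknown endpoint. Each post-norm layer can then roughly square the length that the model handles, and no arrangement of normalization and softmax attention does better. The upper and lower bounds on depth agree up to an additive constant. In particular, post-norm and $\log n$ scaling together fail at every fixed depth.

Subsection 4.3 explains where the squaring comes from. All results concern what models can represent, and their proofs are in the Appendices.

## 2. Related Work

*Attention Dispersion* was analyzed by Hahn (2020) and Veličković et al. (2025). Their arguments bound the influence of a single token. Such bounds become vacuous once normalization may amplify a signal of size $1/n$, which is the regime studied here. Logarithmic logit scaling is proposed or analyzed by Chiang & Cholak (2022), Nakanishi (2025) and Chen et al. (2025). Yang et al. (2024) simulate hard attention with a temperature that shrinks with the gap between scores. In our task this gap is about $1/n$. Mohsenvand (2026) distinguishes dispersion from the failure to resolve nearby scores, with experiments on Maximum Retrieval.

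*Normalization Layers* have served as exact computational devices in constructions of Yao et al. (2021), Chiang & Cholak (2022) and Merrill & Sabharwal (2024). We take from these works the idea of amplifying a vanishing signal by normalization. Its placement after attention follows Li et al. (2025) and Zsámboki et al. (2025).

*Lower Bounds for Transformers* often use communication complexity, for one layer (Sanford et al., 2023) or for several causal layers (Chen et al., 2024). These arguments allow sharp attention, with which Maximum Retrieval takes one layer, so they cannot detect the cost of dispersion. We instead reduce attention to sums by polynomial approximation, as Alman & Song (2023) do for algorithmic purposes, and exploit the group structure of addition.

*Doubly Logarithmic Search* appears in interpolation search (Yao & Yao, 1976), which our construction resembles. It also appears in median selection from random-order streams (Chakrabarti et al., 2008; Guha & McGregor, 2009), a model in which the maximum takes one pass. Round elimination is due to Miltersen et al. (1998). The principle that slow entropy growth forces approximate translation invariance comes from the study of random walks (Kaimanovich & Vershik, 1983; Benjamini et al., 2015). We compare information with Hellinger distance as in Bar-Yossef et al. (2004). The new step, Lemma B.4, combines these ideas to eliminate a round of prefix sums at the cost of only a square root.

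## 3. Preliminaries

We write $[v]=\{1,\dots,v\}$ and $x_+=\max(x,0)$. Norms are Euclidean unless marked otherwise, and all maps are measurable.

### 3.1 The Maximum Retrieval Task

Fix a number $v\ge2$ of *classes*. For an *endpoint* $b\in[1/2,1]$, an input of the task $\mathrm{MR}(n,b)$ consists of $n$ independent *items* $(\rho_i,y_i)$, uniform on $[0,b]\times[v]$, followed by a fixed *query token*. The target $y^*$ is the class of the item with the largest *priority* $\rho_i$.

The original benchmark is $\mathrm{MR}(n,1)$. In the task $\mathrm{MR}(n)$, the endpoint is uniform on $[1/2,1]$ and hidden from the model.

The model outputs a distribution $p$ on $[v]$ at the query token. Its *score* is $\mathbb E\,p_{y^*}$. This is one minus the expected total variation distance (TVD) from the target.

### 3.2 Standard Transformers

Up to rescaling its parameters, RMSNorm is the map
$$\mathrm N(\mathbf x)=\boldsymbol\gamma\odot\mathbf x\big/\sqrt{\|\mathbf x\|^2+\epsilon},$$
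where $\mathrm N(\mathbf 0)=\mathbf 0$ also for $\epsilon=0$.

A *standard transformer* embeds the priority, the one-hot class and a query flag affinely, and may add a positional encoding. The query token has priority $0$ and class vector $\mathbf 0$. Each layer adds an attention block and then a one-hidden-layer ReLU block to the residual stream. The attention logits are multiplied by an *inverse temperature* $\beta\ge1$. The output is the softmax of a linear unembedding.

In a *post-norm* transformer, the output of any block may pass through RMSNorm before it is added. This is the placement in Subsection 4.3 of Zsámboki et al. (2025). The model has *size* $S$ if its dimensions, its number of heads per layer, and the absolute values of its parameters other than $\beta$ are at most $S$.

### 3.3 General Transformers

The lower bound holds for a much larger class. The initial state at position $j$ is an arbitrary function of $j$ and its token. In each layer, each head computes $\mathbf q_j,\mathbf k_j\in\mathbb R^{d_k}$ and a value $\mathbf v_j$ from the state at $j$, and outputs
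$$\sum_i e^{\mathbf q_j\cdot\mathbf k_i}\mathbf v_i\Big/\sum_i e^{\mathbf q_j\cdot\mathbf k_i}.$$
The sums run over $i\le j$ for a *causal* head, and over all $i$ for an *unmasked* head. The next state at $j$ is a function of the old state and the head outputs at $j$. A readout maps the last state to a distribution. Every map may depend on the layer, the position and $n$.

The model has *budget* $K\ge2$ if the following hold on all inputs:

1. The depth, the number of heads per layer and all dimensions are at most $K$.
2. Queries and keys have norm at most $K$, and values have norm at most $e^K$.
3. Each position-wise map $\Phi$ after the embedding satisfies $\|\Phi(\mathbf x')-\Phi(\mathbf x)\|\le e^K\|\mathbf x'-\mathbf x\|$ whenever the argument $\mathbf x$ occurs and $\|\mathbf x'-\mathbf x\|\le1$.

RMSNorm has Lipschitz constant at most $\|\boldsymbol\gamma\|_\infty/\sqrt\epsilon$. A polylogarithmic budget therefore permits normalization anywhere with $\epsilon=n^{-O(1)}$, polynomially large feedforward weights, and logits of order $\log n$. It also permits absolute and rotary positional encodings.

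## 4. Theoretical Analysis

### 4.1 A Hardcoded Solution for a Known Endpoint

**Example 4.1 (The selector).** Suppose that the tokens hold a radius $E>0$ and an estimate $\hat b$ with $|\hat b-b|\le E$. Put $z_i=(\rho_i-\hat b+2E)_+$, and $z_{n+1}=0$ at the query token.

A ReLU block outputs $\sigma\cdot(E,z_i\mathbf e_{y_i})$ for some scale $\sigma>0$. Indeed, for large enough $\Gamma$, coordinate $c$ of $z_i\mathbf e_{y_i}$ is
$$\big(\rho_i-\hat b+2E-\Gamma(1-\mathbf 1[y_i=c])\big)_+ .$$
RMSNorm turns the class coordinates into $\kappa_i\mathbf e_{y_i}$, where
$$\kappa_i=z_i\big/\sqrt{E^2+z_i^2+\epsilon/\sigma^2}.$$
The next attention block has logits $\beta\kappa_i$ and values $\kappa_i\mathbf e_{y_i}$, and its output is normalized.

If $\beta$ is constant, this attention is fully dispersed. However, only $O(nE)$ items are expected to have nonzero values. The others merely dilute the output, and post-norm removes the dilution. When $b$ is known, we can take $E=O(1/n)$.

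**Proposition 4.2.**

(a) For every $\delta>0$, there is one unmasked two-layer post-norm transformer, with $\epsilon=0$, constant $\beta$ and no positional encoding, whose score on $\mathrm{MR}(n,1)$ is at least $1-\delta$ for all $n\ge1$.

(b) Consider a fixed model with one attention head, whose logits and values are bounded functions of the items, followed by RMSNorm with $\epsilon\ge0$ and a continuous readout. Its score on $\mathrm{MR}(n,1)$ tends to $1/v$.

The proof is in Appendix A.

### 4.2 An Unknown Endpoint at the Price of Depth

**Theorem 4.3.**

(a) For every $v\ge2$ and $0<\delta<1$, there are constants $S,\beta_0$ with the following property. For all integers $N$ and all $\beta_0\le\beta\le N$, there is a post-norm transformer of size $S$, with $d_k=1$, $\epsilon=N^{-20}$, inverse temperature $\beta$ and depth
$$L\le\log_2\frac{\log N}{\log\beta}+5,$$
whose score on $\mathrm{MR}(n,b)$ is at least $1-\delta$ for all $n\le N$ and all $b\in[1/2,1]$. It is unmasked, has no positional encoding, and has budget $O(\beta+\log N)$. For the single length $n=N$, a causal model with a positional encoding achieves the same bounds.

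(b) There is an absolute constant $c$ with the following property. If a general transformer has depth $L$, key dimension $d_k$ and budget $K\ge\ln n$, and
$$n\ge K^{\,c\,d_k2^L},$$
then its score on $\mathrm{MR}(n)$ is at most $1/v+1/K$. If all heads are causal, this remains true when the model samples up to $e^K$ further tokens before answering, provided that the budget holds on all continuations.

(c) Suppose that a standard transformer of size $S$ and depth $L\ge1$ has no normalization, and has score at least $4/5$ on $\mathrm{MR}(n,b)$ for some $b$. Then $C^{L^2}\beta^L\ge n$, where $C$ depends only on $S$.

The proof is in Appendix B. Parts (a) and (b) combine as follows.

**Corollary 4.4.** Fix $v$ and $d_k$, let $n$ be large, and require score $4/5$ on $\mathrm{MR}(n)$. At every budget $(\ln n)^2\le K\le n$, the least possible depth is
$$\log_2\frac{\log n}{\log K}+O(1).$$
At every fixed depth $L\ge5$, the least possible budget is $n^{\Theta(2^{-L})}$, with implied constants independent of $L$. Both bounds are attained at constant size.

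At polylogarithmic budget, the optimal depth is thus $(1+o(1))\log_2\log n$. By (a), constant logits already attain this. By (c), constant-size models without normalization need depth $\Omega(\sqrt{\log n})$, even with polylogarithmic $\beta$.

Since the embedding is arbitrary, part (b) also holds after any strictly increasing transformation of the priorities.

### 4.3 Why Each Layer Takes a Square Root

Suppose that about $M$ items lie above a known threshold. Uniform attention followed by post-norm computes their mean priority, however small $M/n$ is. This locates the endpoint to within about $\sqrt M/n$. A new threshold then leaves about $\sqrt M$ items. Repeating this step reduces the number of candidates until the selector can finish.

For the converse, a layer of small budget sees the items only through sums with few bits, say $B$. Add the $M$ candidates to such a sum in order of priority. Its entropy never decreases and never exceeds $B$, so a typical candidate adds at most about $B/M$. The presence of that candidate changes the law of the sum by about $\sqrt{B/M}$ in TVD. As the endpoint is unknown, the top candidates are typical, and the layer misses about $\sqrt{M/B}$ of them.

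A causal layer sees all prefix sums, which jointly may reveal the whole input. We handle this by cutting the sequence into blocks with one top candidate each. Only the block sums need to be hidden.

## 5. Conclusion

Post-norm can resharpen attention on Maximum Retrieval. Two layers suffice when the endpoint is known. When it is not, the reachable length is $K^{\Theta(2^L)}$ at budget $K\ge(\ln n)^2$ and depth $L$.

The bounds are asymptotic and have large constants. The weights in Theorem 4.3(a) depend on the maximum length, and we do not claim that training finds them. The lower bound weakens as $d_k$ grows. It does not cover sparse attention, sliding windows, general relative position biases, or $\epsilon=0$ in exact arithmetic. Part (c) separates normalized from unnormalized models at bounded weights, and does not compare different placements of normalization.

## Appendix A. Proof of Proposition 4.2

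We analyze the selector in the generality needed later.

**Lemma A.1.** Run the selector on $\mathrm{MR}(n,b)$ with deterministic $E$ and an arbitrary random estimate $\hat b$. Allow $z_i$ to be set to zero on a fixed set of at most $\alpha n$ items. Suppose that $\epsilon\le\min\{\sigma^2E^2,(3n+3)^{-2}\}$. Then, except with probability
$$\Pr(|\hat b-b|>E)+\alpha+e^{-nE/2}+900\,nE/\beta,$$
the output at the query token has coordinate $y^*$ at least $0.6$ and all other coordinates at most $0.1$.

*Proof.* Mark the top item by $*$. Except with probability given by the first three terms, we have $|\hat b-b|\le E$, the top item is not zeroed, and $\rho_*\ge b-E/2$. Then all $z_i\le3E$ and $z_*\ge E/2$, so $\kappa_*\ge1/3$.

On $[0,3E]$, the derivative of $\kappa$ with respect to $z$ is at least $1/(\sqrt2\cdot10^{3/2}E)\ge1/(45E)$. Hence the attention output is $a(\mathbf e_{y^*}+\mathbf r)$, where $a\ge1/(3n+3)$, $\mathbf r\ge\mathbf 0$, and
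$$\|\mathbf r\|_1\le R:=\sum_{i\in[n],\,i\ne*}\exp\big(-\beta(\rho_*-\rho_i)/(45E)\big).$$
Given $\rho_*$, the other priorities are uniform on $[0,\rho_*]$. For $n\ge2$, this gives
$$\mathbb ER\le\frac{45E}{\beta}\,\mathbb E\frac{n-1}{\rho_*}=\frac{45En}{\beta b}\le\frac{90nE}{\beta}.$$
For $n=1$, we have $R=0$. So $R\le0.1$ except with probability $900nE/\beta$. In that case, RMSNorm divides the output by a number between $a$ and $a\sqrt{1.1^2+1}<1.5a$. ∎

*Proof of Proposition 4.2.* (a) The first attention block is uniform, with values $(1,0)$ on items and $(0,1)$ on the query token. Whenever $\epsilon(n+1)^2\le1$, the second coordinate of its normalized output is
$$u=\big(n^2+1+\epsilon(n+1)^2\big)^{-1/2}\in\Big[\frac1{2n},\frac1n\Big].\tag{1}$$
Apply the selector with $\hat b=1$, $E=mu$, $\sigma=1$ and $\Gamma=2m+1$. It fails with probability at most $e^{-m/4}+900m/\beta$. Choose the constant $m$, and then $\beta$, to make this at most $\delta/2$. An unembedding that multiplies by $2\ln(2v/\delta)$ gives $p_{y^*}\ge1-\delta/2$ whenever the selector succeeds.

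(b) Write $a_i$ for the logits, and let $\mathbf s=\sum_ie^{a_i}\mathbf v_i$. Redraw the class of the top item independently. This changes $\mathbf s$ by $O(1)$ and the attention output by $O(1/n)$. If $\epsilon>0$, the normalized output changes by $O(1/n)$.

If $\epsilon=0$, the normalized output depends only on $\mathbf s/\|\mathbf s\|$. Either $\mathbf s=\mathbf 0$ almost surely, or $\|\mathbf s\|\to\infty$ in probability by the law of large numbers or the central limit theorem.

In all cases, the normalized output is bounded and changes by $o(1)$ in probability. The same then holds for the prediction. After the redraw, the prediction is independent of the original $y^*$, so it has score $1/v$. ∎

## Appendix B. Proof of Theorem 4.3

### B.1 The Construction

For a threshold $\theta\in\mathbb R$ and $\tau>0$, define
$$e_i=(\rho_i-\theta)_+-(-\theta)_+,\qquad \tau w_i=(\rho_i-\theta+\tau)_+-(\rho_i-\theta)_+.\tag{2}$$
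Then $e_i=(\rho_i-\theta_+)_+$ and $0\le e_i\le w_i\le1$.

**Lemma B.1.** Let $M$ exceed a large absolute constant. Let $\rho_1,\dots,\rho_s$ be independent and uniform on $[0,b]$, where $b\in[1/2,1]$, and let $\tau\le1/(2s)$. With probability at least $1-1/M$, every $\theta$ with $M/(2s)\le b-\theta\le3M/s$ satisfies $\sum w_i\ge1$ and
$$\Big|\theta_++2\frac{\sum e_i}{\sum w_i}-b\Big|\le\frac{8\sqrt M\ln M}{s}.$$

*Proof.* Put $\lambda=s/b\in[s,2s]$, $A=\sqrt M\ln M$ and $F(x)=\#\{i:\rho_i\ge b-x\}$. At each point $x=r/\lambda$ with integer $0\le r\le\lceil8M\rceil$, the count $F(x)$ is binomial with mean at most $9M$. By Bernstein's inequality, it deviates from its mean by more than $A-1$ with probability at most $2e^{-(\ln M)^2/20}$. A union bound and monotonicity show that, with probability at least $1-1/M$,
$$|F(x)-\lambda\min(x,b)|\le A\qquad\text{for all }0\le x\le4M/s.$$

Let $\Delta=b-\theta_+$. We have $\sum e_i=\int_0^\Delta F$ and $F(\Delta)\le\sum w_i\le F(\Delta+\tau)$. Therefore
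$$\Big|\sum e_i-\lambda\Delta^2/2\Big|\le A\Delta,\qquad\Big|\sum w_i-\lambda\Delta\Big|\le A+1,$$
and so $|2\sum e_i-\Delta\sum w_i|\le4A\Delta$.

If $\theta\le0$, then $\sum w_i=s=\lambda\Delta$. If $\theta>0$, then $\lambda\Delta\ge M/2\ge2(A+1)$. In both cases $\sum w_i\ge\max(1,\lambda\Delta/2)$. Dividing by $\sum w_i$ gives the claim. ∎

*Proof of Theorem 4.3(a).* Put $\alpha=\delta/5$ and $m=\alpha^2\beta/1800$. By taking $\beta_0$ large, we may assume that $m$ and $N$ are as large as needed, and that $m\ge\sqrt\beta$.

**Schedule.** Let $m_0=m$ and $m_{r+1}=(m_r/(100\ln m_r))^2$. Then $2m_r\le m_{r+1}\le m_r^2$, and
$$2^{-r}\ln m_r\ge\ln m-\sum_{i\ge0}2^{-i}\ln(100\cdot2^i\ln m)\ge\tfrac12\ln m.$$
Set $T=\lceil\log_2(\ln N/\ln m)\rceil+1$ and $M_t=m_{T-t}$. This gives
$$N\le M_0\le N^4,\qquad M_T=m,\qquad 8\sqrt{M_t}\ln M_t\le0.16\,M_{t+1}.\tag{3}$$

**Rounds.** Round $t\in\{0,\dots,T-1\}$ uses a set $I_t$ of $s_t$ items. We also need numbers $u_0,\dots,u_T$.

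- In the unmasked model, $I_t=[n]$, and $u_t=u$ is computed by the first attention block as in (1).
- In the causal model, $s_t=2^t\lfloor\alpha N2^{-T}\rfloor$ and $u_t=1/s_t$ for $0\le t\le T$. The sets $I_0,\dots,I_{T-1}$ are consecutive segments at the start of the input. As $2^T\le4\ln N$, we have $\alpha N/2\le s_T\le\alpha N$. The segments contain fewer than $s_T$ items in total.

In both cases, $u_t\in[1/(2s_t),1/s_t]$ and $u_{t+1}\ge1/(2s_t)$. Let $\tau=1/(2N)$, and define
$$\hat b_0=1,\qquad\theta_t=\hat b_t-2M_tu_t,\qquad\hat b_{t+1}=(\theta_t)_++2\tilde r_t.$$
Here $\tilde r_t\in[0,1]$ is the network's approximation to $r_t=\sum_{I_t}e_i/\sum_{I_t}w_i$ at threshold $\theta_t$. We check below that $2|\tilde r_t-r_t|\le1/N$ whenever $\sum_{I_t}w_i\ge1$.

The events of Lemma B.1 for all pairs $(I_t,M_t)$ hold except with probability $\sum1/M_t\le2/m$. On these events, we claim that
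$$|\hat b_t-b|\le M_tu_t\qquad(0\le t\le T).$$
For $t=0$, this follows from $M_0\ge N$. If it holds for $t$, then $b-\theta_t\in[M_t/(2s_t),3M_t/s_t]$. By Lemma B.1 and (3), the next error is at most $0.16M_{t+1}/s_t+1/N\le M_{t+1}u_{t+1}$.

**Selection.** Apply the selector with $\hat b_T$ and $E=mu_T$, zeroing the segments in the causal case. We have $m/2\le nE\le2m/\alpha$. By Lemma A.1, the failure probability is at most
$$2/m+\alpha+e^{-m/4}+1800m/(\alpha\beta)\le4\alpha.$$
An unembedding that multiplies by $2\ln(v/\alpha)$ loses at most another $\alpha$. The score is therefore at least $1-\delta$.

**Implementation.** Set $\Gamma=N^6$ and $\sigma=N^{-6}$. In each round, every position holds a gate $g$, which is $0$ if the position takes part and at least $1/T$ otherwise.

In the unmasked model, $g$ is the query flag. In the causal model, the positional encoding stores $t(j)/T$, where $t(j)=t$ on $I_t$ and $t(j)=T$ after the segments. The gate for round $t$ is $|t(j)-t|/T$, with the selector counted as round $T$. For $t=0$ this is the encoding itself. For $t>0$ it is written by the preceding ReLU block.

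Every position keeps its own copy of $\hat b_t$, which always lies in $[0,2t+1]$. In the causal model, the copy has the intended value at all positions after $I_{t-1}$. Every copy of $\theta_t$ has absolute value at most $3N^4$. Hence using $\theta_t+\Gamma g$ as the threshold silences the gated positions, both in (2) and in the selector.

The residual stream stores $\sigma\rho_i$, $\sigma(\theta_{t-1})_+$ and $\sigma\tilde r_{t-1}$. The quantities $\sigma\theta_t$ and $\sigma\Gamma g$ are affine in the stored coordinates, with bounded coefficients. So one ReLU block of constant size writes $\sigma\tau w_i$, $\sigma e_i$ and $\sigma(\theta_t)_+$. The same block erases old coordinates using $x=x_+-(-x)_+$. It is not normalized.

The next attention block is uniform, with values $(\sigma\tau w_i,\sigma^2\tau e_i)$. At a position that attends to $n'$ positions, including all of $I_t$, the second coordinate of its normalized output is
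$$\sigma\tilde r_t=\frac{\sigma r_t}{\sqrt{1+\zeta}},\qquad\zeta=\sigma^2r_t^2+\frac{\epsilon\,n'^2}{(\sigma\tau\sum w_i)^2}.$$
The first coordinate gets gain zero. If $\sum w_i\ge1$, then $2|\tilde r_t-r_t|\le\zeta\le N^{-12}+16N^{-4}\le1/N$. At every position, $0\le e_i\le w_i$ ensures that $\tilde r_t\in[0,1]$.

The value $\epsilon=N^{-20}$ also satisfies the conditions of (1) and Lemma A.1. There is one initial attention block, one for each round, and one for the selector. The depth is thus $T+2\le\log_2(\log N/\log\beta)+5$. Keys and values are bounded, queries are at most $\beta$, and all position-wise maps are $N^{O(1)}$-Lipschitz. This gives the stated budget. ∎

### B.2 Sum Protocols

A *sum protocol of capacity $B$* has ordered players $1,\dots,k$ and a finite abelian group $G$ with $\ln|G|\le B$. Each player has an input and an independent private seed. There is also a public random string.

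In each round, player $j$ submits an element $g_j\in G$ computed from everything it knows. It then receives the prefix sum $\sum_{i\le j}g_i$ and the total $\sum_ig_i$. The answer is a function of the public string and the totals of all rounds.

One player can simulate a block of consecutive players whose inputs and seeds it knows. It submits their sum, and recovers their prefix sums from its own.

**Lemma B.2.** For a transformer of depth $L$ and budget $K\ge\ln n$, there is an $L$-round sum protocol of capacity $K^{O(d_k)}$, with one player per item, whose answer is within TVD $1/(2K)$ of the transformer's on every input. This includes generation as in Theorem 4.3(b). The implied constant is absolute.

*Proof.* If all logits move by at most $x$, then the softmax weights move by at most $2x$ in $\ell_1$. Suppose that the states entering a layer have a small error $\Delta$, and that attention on these states is evaluated to accuracy $\eta$. By the budget conditions, the next states have error at most $e^{O(K)}(\Delta+\eta)$.

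As $L\le K$, some $\eta=e^{-O(K^2)}$ keeps all errors below $e^{-4K}$ by induction, including the error of the readout. In particular, the perturbed queries and keys have norm at most $2K$, and the perturbed values have norm at most $2e^K$.

It remains to evaluate attention to accuracy $\eta$ from sums. Every term of a softmax denominator is at least $e^{-4K^2}$. So it suffices to approximate each term $e^{\mathbf q\cdot\mathbf k}(1,\mathbf v)$ to a suitable accuracy $e^{-O(K^2)}$. Since $|\mathbf q\cdot\mathbf k|\le4K^2$, this is achieved by the Taylor polynomial
$$\sum_{|\mu|\le D}\frac{\mathbf q^\mu}{\mu!}\,\mathbf k^\mu(1,\mathbf v),\qquad D=O(K^2),$$
where $\mu$ ranges over multi-indices. We have $\sum_\mu|\mathbf q^\mu|/\mu!\le e^{\|\mathbf q\|_1}\le e^{2K^2}$. Hence we may also round the entries of $\mathbf k^\mu(1,\mathbf v)$ to a grid of mesh $e^{-O(K^2)}$.

Each player submits these rounded entries for all heads. They form at most $K(K+1)(D+1)^{d_k}$ integers of magnitude $e^{O(K^3)}$. As $n\le e^K$, they can be added without overflow modulo an integer $e^{O(K^3)}$. This gives the stated capacity.

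The approximate state of the query token depends only on earlier totals. So every player can add that token's term where needed, and the answer can be sampled with the public string.

In a causal model, generated tokens do not change the states of the items. Their own approximate states are again computable from the totals. Over at most $e^K+1$ sampling steps, the accumulated TVD is at most $\sqrt K e^{-3K}\le1/(2K)$. ∎

### B.3 Eliminating a Round

For distributions on a finite set, let $H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. We use the following standard facts.

- $H$ is a metric, $\mathrm{TVD}\le H$, and $H^2\le\mathrm{KL}$ with natural logarithms.
- $H^2$ is jointly convex and subadditive over products.
- $H^2$ does not increase when both distributions are convolved with a third.

Fix elements $\Delta_i\in G$ and distinct reals $x_i$, and let $\xi_i$ be independent fair bits. For a finite index set $A$ and $j\in A$, define
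$$h(j,A)=H^2\big(\mathrm{law}(X),\mathrm{law}(X+\Delta_j)\big),\qquad X=\sum_{i\in A:\,x_i<x_j}\xi_i\Delta_i.$$
By the last fact, enlarging $A$ cannot increase $h(j,A)$.

**Lemma B.3.** We have $\sum_{j\in A}h(j,A)\le4\ln|G|$.

*Proof.* Add the terms $\xi_j\Delta_j$ in increasing order of $x_j$. Let $P$ be the law of the sum before term $j$, and let $Q$ be its translate by $\Delta_j$. The next law is $R=(P+Q)/2$. As $P$ and $Q$ have equal entropy, the entropy increases by
$$\tfrac12\mathrm{KL}(P\|R)+\tfrac12\mathrm{KL}(Q\|R)\ge\tfrac12H^2(P,R)+\tfrac12H^2(Q,R)\ge\tfrac14h(j,A).$$
The total increase is at most $\ln|G|$. ∎

We apply this to a self-similar game $\mathcal G_k$. Draw $b,x_1,\dots,x_k$ uniformly from $[0,1]$, classes $y_j$ uniformly from $[v]$, and fair bits $\xi_j$, all independently. Player $j$ is *active* if $\xi_j=1$ and $x_j\le b$. Its input is $(x_j,y_j)$ if it is active, and $\varnothing$ otherwise.

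A protocol wins if some player is active and the answer is the class of the active player with the largest $x_j$. The probability that no player is active is
$$\int_0^1(1-b/2)^k\,db\le2/k.\tag{4}$$

Fix $B$. Let $V_L(m)$ be the supremum of the winning probability over all $k\ge m$ and all $L$-round protocols of capacity $B$. Clearly $V_0(m)\le1/v$.

**Lemma B.4.** For $L\ge1$, $m'\ge2$ and $m\ge2m'$, we have
$$V_L(m)\le V_{L-1}(m')+\frac4{m'}+20\,m'\sqrt{\frac{B(1+\ln m)}m}.$$

*Proof.* Take an $L$-round protocol for $\mathcal G_k$ with $k\ge m$. By averaging, we may fix its public string.

**Step 1: A smaller game.** Divide $[0,1]$ into $\lfloor k/(2m')\rfloor$ cells of equal width $w$, so that $2m'\le wk\le4m'$. Let $W$ be the cell containing $b$, and let
$$J=\{j:x_j\in W\}=\{j_1<\dots<j_{k'}\}.$$
Condition on $(W,J)$. After rescaling $W$ to $[0,1]$, the inputs $\omega=(\omega_1,\dots,\omega_{k'})$ of the players in $J$ form an instance of $\mathcal G_{k'}$. The other inputs are independent of $\omega$ and of one another. Indeed, a player outside $J$ is active exactly when its bit is $1$ and its $x_j$ lies below $W$. If some member of $J$ is active, the two games have the same target.

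The number $k'$ is binomial with mean $wk$. By Chebyshev's inequality, $\Pr(k'<m')\le2/m'$. Together with (4), this shows that, except with probability $4/m'$, we have $k'\ge m'$ and some member of $J$ is active.

**Step 2: A protocol with one round fewer.** Fix $(W,J)$ with $k'\ge m'$. Assign each player to the member of $J$ with the nearest index, breaking ties to the left. This partitions $[k]$ into consecutive blocks $I_1,\dots,I_{k'}$ with $j_t\in I_t$.

Let $Z_t$ be the sum of the first-round submissions in $I_t$. Given $\omega$, the $Z_t$ are independent, and the law of $Z_t$ depends only on $\omega_t$. Call this law $P_t^{\omega_t}$.

The new protocol for $\mathcal G_{k'}$ publicly samples independent $Z_t\sim P_t^{\varnothing}$. Player $t$ privately samples the inputs and seeds of block $I_t$ from their conditional law given $\omega_t$ and $Z_t$. If the sampled $Z_t$ has probability zero under $P_t^{\omega_t}$, it acts arbitrarily.

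Player $t$ now knows the first-round total and all first-round prefix sums inside its block. The players therefore simulate rounds $2,\dots,L$, which takes $L-1$ rounds.

Given $\omega$ and $(Z_t)$, the real and simulated block contents have the same law. The TVD between the two experiments is thus
$$\mathbb E_\omega\,\mathrm{TVD}\Big(\prod_tP_t^{\omega_t},\prod_tP_t^{\varnothing}\Big)\le\Big(\sum_t\mathbb E_\omega H^2(P_t^{\omega_t},P_t^{\varnothing})\Big)^{1/2}.\tag{5}$$

**Step 3: Reduction to entropy increments.** Write $g_i(\cdot,r_i)$ for the first-round rule of player $i$ with seed $r_i$. Define $h$ using
$$\Delta_i=g_i((x_i,y_i),r_i)-g_i(\varnothing,r_i).$$
Then $h(j,A)$ is a function of the data $(x_i,y_i,r_i)_{i\in A}$.

Fix these data on $I_t$, leaving the bits of the players other than $j_t$ random. For these players, $x_i$ lies below $W$ exactly when $x_i<x_{j_t}$. Hence, if $j_t$ is given the input $\varnothing$, then
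$$Z_t=\sum_{i\in I_t}g_i(\varnothing,r_i)+\sum_{i\in I_t:\,x_i<x_{j_t}}\xi_i\Delta_i.$$
If $j_t$ is active instead, this sum is translated by $\Delta_{j_t}$. By joint convexity,
$$\mathbb E_\omega H^2(P_t^{\omega_t},P_t^{\varnothing})\le\mathbb E\big[h(j_t,I_t)\,\big|\,W,J\big].\tag{6}$$

**Step 4: Averaging over the blocks.** We now drop the conditioning on $(W,J)$. For $1\le d<k$, cut $[k]$ into consecutive intervals of length $\lceil d/2\rceil$, the last possibly shorter. There are at most $3k/d$ of them. Let $A_d(j)$ be the one containing $j$. By Lemma B.3, almost surely
$$\sum_{j=1}^kh(j,A_d(j))\le12Bk/d.\tag{7}$$

Suppose that $k'\ge2$, and that the nearest other member of $J$ is at distance $d$ from $j=j_t$. Every index in $A_d(j)$ is at distance less than $d/2$ from $j$. So $A_d(j)\subseteq I_t$, and $h(j,I_t)\le h(j,A_d(j))$.

This situation requires that both $b$ and one of $x_{j-d},x_{j+d}$ lie in the cell of $x_j$. Neither $j-d$ nor $j+d$ belongs to $A_d(j)$. Given the data on $A_d(j)$, the requirement therefore has probability at most $2w^2$. Summing over $j$ and $d$ and using (7), we get
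$$\mathbb E\Big[\mathbf 1[k'\ge m']\sum_th(j_t,I_t)\Big]\le2w^2\sum_{d=1}^{k-1}\frac{12Bk}d\le384\,Bm'^2\,\frac{1+\ln k}k.$$
The last fraction decreases in $k$. By (5), (6) and Jensen's inequality, the simulation loses at most $20m'\sqrt{B(1+\ln m)/m}$ on average. Each simulated protocol wins with probability at most $V_{L-1}(m')$. Adding the loss $4/m'$ from Step 1 completes the proof. ∎

### B.4 The Lower Bound

**Lemma B.5.** Suppose that $B\ge\max(2,1+\ln n)$ and $n\ge B^{2^{L+4}}$. Then every $L$-round sum protocol of capacity $B$ succeeds on $\mathrm{MR}(n)$ with probability at most $1/v+30/B$.

*Proof.* Put $m_\ell=B^{8\cdot2^\ell-6}$, so that $m_0=B^2$ and $m_\ell=B^6m_{\ell-1}^2$. The hypotheses give $m_L\le n$ and $L\le B$. By Lemma B.4,
$$V_\ell(m_\ell)\le V_{\ell-1}(m_{\ell-1})+24/B^2\qquad(1\le\ell\le L).$$
Hence $V_L(m_L)\le1/v+24/B$.

It remains to embed the game in $\mathrm{MR}(n)$. Divide $[1/2,1]$ into $R=\lceil\sqrt{nB}\rceil$ cells of width $w=1/(2R)$. Condition on the cell $(a,a+w]$ that contains the endpoint $b$. Generate a surrogate input as follows.

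1. Put each position in a set $J$ independently with probability $2w/a$.
2. On $J$, draw an instance of $\mathcal G_{|J|}$ with cutoff $(b-a)/w$.
3. Give each active player the item $(a+wx_j,y_j)$. Give all other positions fresh items uniform on $[0,a]\times[v]$.

Given $b$, the surrogate items are independent. Their priorities have density $1/a$ on $(a,b]$ and constant density on $[0,a]$. The TVD from the true law is $(b-a)(1/a-1/b)\le4w^2$ per item, and thus at most $4nw^2\le1/B$ in total.

We have $\mathbb E|J|\ge n/R\ge\frac12\sqrt{n/B}\ge2m_L$. As in Step 1 above, except with probability $4/m_L$, we have $|J|\ge m_L$ and some player is active. The surrogate input and the game then have the same target.

For fixed $a$ and nonempty $J$, each player of the game can simulate a block of consecutive positions, sampling the fresh items privately. The success probability is therefore at most
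$$V_L(m_L)+1/B+4/m_L\le1/v+30/B.\qquad∎$$

*Proof of Theorem 4.3(b).* Choose an absolute constant $c'$ such that $B=K^{c'd_k}$ is at least $60K$ and at least the capacity in Lemma B.2. Then $B\ge1+\ln n$. With $c=16c'$, the hypothesis of the theorem reads $n\ge B^{2^{L+4}}$. By Lemmas B.2 and B.5, the score is at most $1/v+30/B+1/(2K)\le1/v+1/K$. ∎

### B.5 Models without Normalization

*Proof of Theorem 4.3(c).* We may assume that $n\ge2$. Measure a sequence of states by the largest norm at any position. The constants below depend only on $S$.

Attention takes convex combinations, so the states after $\ell$ layers have norm at most $C_1^{\ell+1}$. On states of norm at most $R$, where $R\ge1$, a layer is $C_2\beta R^2$-Lipschitz. Hence each output probability is $\Lambda$-Lipschitz in the priorities with respect to the maximum norm, where $\Lambda\le C_3^{L^2}\beta^L$.

Let $y^*$ and $y^{**}$ be the classes of the top two items, and swap their priorities. This preserves the input distribution and changes the target to $y^{**}$. It moves the input by the gap between the two priorities, which has mean $b/(n+1)\le1/n$. Therefore
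$$2\cdot\text{score}\le\mathbb E\,[p_{y^*}+p_{y^{**}}]+\frac\Lambda n\le1+\Pr(y^*=y^{**})+\frac\Lambda n\le\frac32+\frac\Lambda n.$$
A score of $4/5$ forces $\Lambda\ge n/10$, and the claim follows with $C=10C_3$. ∎
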